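# Lower Bounds for Invariant Synthesis with Generalized Homogeneous Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based invariant synthesis searches for a polynomial equation with unknown coefficients. A general template of degree $d$ in $n$ variables has $\binom{n+d}{d}$ of them. Kojima, Kinoshita and Suenaga shrink the template by making it *generalized homogeneous* (GH), so that all its monomials have one quantity dimension. They left open whether their algorithm is complete relative to the algorithm of Cachera et al., which it refines.

We show that it is not, over any field of characteristic zero, and we determine the worst-case cost of a repair. Our lower bounds apply to every GH method that, like these two algorithms, ignores loop guards and checks inductiveness by ideal membership. The method may use polynomials of any degree and may use earlier invariants as lemmas.

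For each fixed $d$, we construct dimensionally consistent programs with linear guards, quadratic assignments and $O(n)$ base dimensions on which one general template of degree $d$ finds an invariant. To prove this invariant, any such method must find $\Omega(n^d)$ GH equations simultaneously. With assignments of high degree and $2d$ base dimensions, the bound becomes $(1-o(1))\binom{n+d}{d}$ for $d=o(\sqrt n)$. This is asymptotically optimal for programs that iterate loop-free commands.

## 1 Introduction

We study the task of finding a polynomial $g$ such that $g=0$ holds whenever a given program terminates. The algorithm $\mathrm{InvInf}$ of Cachera et al. [3] starts from a *template* for $g$, whose coefficients are unknown, and solves constraints that make the template inductive at every loop.

Kojima, Kinoshita and Suenaga [9] observed that many programs are dimensionally consistent. For such a program, a postcondition splits into *generalized homogeneous* (GH) components, one for each quantity dimension, and each component is again a postcondition. Their algorithm $\mathrm{InvInf}^{\mathtt H}$ therefore uses a template of one dimension only. They proved that this restriction is complete for the underlying abstract semantics. Whether $\mathrm{InvInf}^{\mathtt H}$ is complete relative to $\mathrm{InvInf}$ is stated as open in [9, Section 6.2].

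The difficulty is that a component of an inductive equation need not be inductive.

**Example 1.** In the following program $c_{\mathit{flag}}$, the variable $x$ is a length and $y$ is dimensionless. The loop guard is written $*$ because neither algorithm reads it.

```
x := 0;  y := 0;
while * do  if y = 0 then (if x ≠ 0 then y := 1)
```

The equation $x+y=0$ is inductive, and $\mathrm{InvInf}$ finds it with a linear template. Its component $y=0$ is not inductive. We shall see that all outputs of $\mathrm{InvInf}^{\mathtt H}$ together, at all degrees, do not imply $x+y=0$.

This example answers the question, but it invites several repairs. One could prove $x=0$ first and use it as a lemma. One could solve for several GH templates at once. One could also raise the degree and multiply the components by other variables until their dimensions agree.

Our main result is that, in the worst case, these repairs together save almost nothing over the general template. We consider proofs that add GH equations in stages, each stage being inductive relative to the earlier ones. The *width* of a proof is the size of its largest stage. For proofs that ignore loop guards and are checked by ideal membership, we show the following in characteristic zero.

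- On programs that iterate loop-free commands, width $\binom{n+d}{d}$ suffices for every output of $\mathrm{InvInf}$ at degree $d$ (Theorem 3).
- For fixed $d$, width $\Omega(n^d)$ can be necessary with linear guards, quadratic assignments and $O(n)$ base dimensions (Theorem 4).
- With assignments of high degree and $2d$ base dimensions, width $\binom{n-4d-3}{d}$ can be necessary (Theorem 5).

In the last case, when $d=o(\sqrt n)$, a single stage needs asymptotically as many *equations* as the general template has *coefficients*.

The programs move tokens between $m$ registers of different dimensions. One elementary symmetric polynomial shows that there are never exactly $d$ tokens. Any placement of $d$ tokens can be moved to any other, so some stage of a GH proof must address all $\binom md$ placements at once. A GH polynomial could address several placements by using conversion factors. The programs therefore also mix the conversion factors linearly, and an inductive ideal that relies on them then needs many generators.

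Sections 2 and 3 fix notation and recall the two algorithms. Section 4 proves incompleteness and identifies the positions of conditionals that cause it. Section 5 introduces staged proofs, and Section 6 proves the lower bounds. Sections 7 and 8 contain related work and conclusions. One proof is deferred to the appendix.

## 2 Preliminaries

Throughout, $K$ is a field of characteristic zero and $R$ is the polynomial ring over $K$ in the $n$ program variables. We write $\langle G\rangle$ for the ideal generated by $G$. A *state* $\sigma$ assigns an element of $K$ to each variable, and $\gamma(G)$ is the set of states at which all members of $G$ vanish. A *power product* is a monomial with coefficient $1$.

We write generalized degrees (*g-degrees*) additively. A *g-degree assignment* $\Gamma$ maps the variables to $\mathbb Z^r$, where $r$ is the number of base dimensions. The g-degree of a power product is $\mathrm{gdeg}(\prod x^{a_x})=\sum a_x\Gamma(x)$. A polynomial is *GH of g-degree* $\tau$ if all its power products have g-degree $\tau$. In particular, $0$ is GH of every g-degree. We write $f_\tau$ for the component of $f$ of g-degree $\tau$.

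Suppose that some of the variables are grouped into disjoint pairs $(u_l,v_l)$. The *shears* are the substitutions $[u_l:=u_l+v_l]$ and $[v_l:=u_l+v_l]$. A subspace of $R$ is *stable* if every shear maps it into itself.

For a power product $w$, let $\alpha_l(w)$ be the sum of the exponents of $u_l$ and $v_l$ in $w$. Let $V_w$ be the span of the power products that have the same numbers $\alpha_l$ as $w$ and agree with $w$ on the unpaired variables. Then $V_w$ is stable and has dimension $\prod_l(\alpha_l(w)+1)$. The next lemma is a standard fact about representations of $\mathrm{SL}_2$ (see [5, Lecture 11]).

**Lemma 1.** *The only stable subspaces of $V_w$ are $0$ and $V_w$.*

*Proof.* On $V_w$, the shears are the exponentials of the nilpotent operators $D_l=v_l\,\partial/\partial u_l$ and $D'_l=u_l\,\partial/\partial v_l$. Taking logarithms expresses these operators as polynomials in the shears, so they preserve every stable subspace.

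Take a nonzero element of such a subspace. For each $l$ in turn, apply $D_l$ as many times as the current degree in $u_l$. The result is a nonzero multiple of the unique power product in $V_w$ that contains no $u_l$. Applying the operators $D'_l$ to it gives nonzero multiples of all the other power products in $V_w$. ∎

## 3 Language and algorithms

We use the language of [9]:
$$c::=\mathbf{skip}\mid x:=p\mid c_1;c_2\mid \mathbf{if}\ p=0\ \mathbf{then}\ c_1\ \mathbf{else}\ c_2\mid \mathbf{while}\ p=0\ \mathbf{do}\ c\mid \mathbf{while}\ p\ne0\ \mathbf{do}\ c .$$
The forms "**if** $p=0$ **then** $c$" and "**if** $p\neq0$ **then** $c$" abbreviate conditionals on $p=0$ whose other branch is **skip**.

We write $\Gamma\vdash c$, and call $c$ *consistent*, if every guard is GH and every assignment $x:=p$ has $p$ GH of g-degree $\Gamma(x)$. The assignment $x:=0$, like $x:=x-x$, is consistent with every $\Gamma$. Substitutions arising from a consistent program preserve g-degrees.

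A *template* is a polynomial whose coefficients are linear forms in unknown parameters. Its degree is measured before the parameters receive values. Both algorithms pass a list $G$ of templates backward through the program and obtain a list $B_c(G)$, as follows [9, Section 6].

- $B_{\mathbf{skip}}(G)=G$, $\ B_{x:=p}(G)=G[x:=p]$, and $B_{c_1;c_2}(G)=B_{c_1}(B_{c_2}(G))$.
- For **if** $p=0$ **then** $c_1$ **else** $c_2$, the result consists of $f-pq_f$ for each $f\in B_{c_1}(G)$, and of $pf$ for each $f\in B_{c_2}(G)$. The *quotient* $q_f$ is the most general template of degree $\deg f-\deg p$, with fresh parameters.
- For a loop with body $c_1$, the result is $G$, and the constraint $\langle G\rangle=\langle B_{c_1}(G)\rangle$ is recorded.

Loop guards play no role here, so we write them as $*$. For definiteness, $*$ may be read as $x\neq0$ for any program variable $x$.

$\mathrm{InvInf}(c,d)$ starts from the most general template of degree $d$. It adds the constraint that every member of the final list is zero. It *can return* $g$ if $g$ is the value of the initial template under some solution of the constraints. Thus we compare the algorithms as specified, with an exact constraint solver.

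$\mathrm{InvInf}^{\mathtt H}(c,d,\Gamma,\tau)$ is the same, except that the initial template is restricted to g-degree $\tau$ and each $q_f$ to g-degree $\mathrm{gdeg}\,f-\mathrm{gdeg}\,p$. This restriction may also lower $\deg f$, and with it the degree allowed for $q_f$. To separate that effect from homogeneity, we also consider the *relaxed* algorithm, whose GH quotients may have any degree. It can return everything that $\mathrm{InvInf}^{\mathtt H}$ can.

## 4 Incompleteness of the homogeneous algorithm

The program $c_{\mathit{flag}}$ has conditionals inside a loop. The following program $c_{\mathit{mix}}$ has one after its loops.

```
u := 0;  v := 0;
while * do u := u + v;
while * do v := u + v;
if z = 0 then skip else skip
```

We use the most general consistent assignments. These are $\Gamma(x)=1$, $\Gamma(y)=0$ for $c_{\mathit{flag}}$, and $\Gamma(u)=\Gamma(v)=(1,0)$, $\Gamma(z)=(0,1)$ for $c_{\mathit{mix}}$.

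**Theorem 1 (Incompleteness).** *With these assignments, the following hold for $\mathrm{InvInf}^{\mathtt H}$ and for its relaxed version.*

1. *$\mathrm{InvInf}(c_{\mathit{flag}},1)$ can return $x+y$. For all $d$ and $\tau$, every output of $\mathrm{InvInf}^{\mathtt H}(c_{\mathit{flag}},d,\Gamma,\tau)$ vanishes at $(x,y)=(0,1)$.*
2. *$\mathrm{InvInf}(c_{\mathit{mix}},3)$ can return $zu$. For all $d$ and $\tau$, the only output of $\mathrm{InvInf}^{\mathtt H}(c_{\mathit{mix}},d,\Gamma,\tau)$ is $0$.*

*Proof.* (1) The loop body transforms $g$ into the list
$$g-xq_1-yq_2,\qquad x\cdot g[y:=1]-yq_3,\qquad yg .$$
Take $g=x+y$, $q_1=q_2=0$ and $q_3=-(x+1)$, which respect the degree bounds. The list becomes $g,\ (x+1)g,\ yg$, and it generates $\langle g\rangle$. The initialization sends $g$ to $0$.

A GH output has the form $x^ah(y)$. If $a\ge1$, it vanishes at $(0,1)$. If $a=0$, the initialization gives $h(0)=0$. The loop constraint then gives $x\,h(1)-yq_3\in\langle h\rangle\subseteq\langle y\rangle$, so $h(1)=0$.

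(2) The conditional transforms $g$ into the list $g-zq,\ zg$. For $g=zu$ and $q=u-zv$, this is $z^2v,\ z^2u$. Both shears map the ideal of this list onto itself, and the initialization sends both members to $0$.

In a GH run with $\tau=(a,b)$, we may assume $a,b\geq0$. Then $g=z^bh$ and the list is $z^bh',\ z^{b+1}h$, where $h$ and $h'$ are forms of degree $a$ in $u,v$. If $a=0$, the initialization forces $h=0$.

Suppose $a\ge1$. The ideal of the list is stable, and its part of g-degree $(a,b)$ is $Kz^bh'$. By Lemma 1, $h'=0$. Its part of g-degree $(a,b+1)$ is then $Kz^{b+1}h$, and Lemma 1 gives $h=0$. ∎

For the relaxed algorithm, these are the only two positions in which a conditional does harm. We say that a conditional occurs *after a loop* if there is a subprogram $c_1;c_2$ with a loop in $c_1$ and the conditional in $c_2$.

**Theorem 2.** *Suppose $\Gamma\vdash c$ and no conditional of $c$ occurs inside or after a loop. If $\mathrm{InvInf}(c,d)$ can return $g$, then the relaxed $\mathrm{InvInf}^{\mathtt H}(c,d,\Gamma,\tau)$ can return $g_\tau$, for every $\tau$.*

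*Proof.* Fix a solution that yields $g$. Define the *shift* of a list member to be the sum of the g-degrees of the guards by which it has been multiplied. Replace $g$ by $g_\tau$. Whenever a quotient $q$ is used at a guard $p$ for a member of shift $\theta$, replace it by $q_{\tau+\theta-\mathrm{gdeg}\,p}$. By induction along the backward pass, each member $f$ of shift $\theta$ is replaced by $f_{\tau+\theta}$. Hence the final members are still zero.

By the hypothesis on $c$, each loop constraint has the form $\langle f\rangle=\langle f'\rangle$ for single members $f,f'$ of shift $0$. Thus $f'=\lambda f$ for a nonzero $\lambda\in K$, and so $f'_\tau=\lambda f_\tau$. ∎

## 5 Staged GH proofs

We now define a class of proofs that includes the repairs mentioned in Section 1. An *iterated program* has the form
$$c_0;\ \mathbf{while}\ *\ \mathbf{do}\ (\mathbf{while}\ *\ \mathbf{do}\ c_1;\ \dots;\ \mathbf{while}\ *\ \mathbf{do}\ c_b),$$
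where $c_0$ is a sequence of assignments and the *actions* $c_1,\dots,c_b$ are loop-free. When loop guards are ignored, the actions can be performed in any order. Each loop head is then reachable from every other without a change of state, so we use one invariant for all of them.

A *path* of a loop-free command is a triple $(\eta,E,\varphi)$. Here $\eta$ is the product of the guards found nonzero, $E$ is the set of guards found zero, and $\varphi$ is the substitution performed. All three are expressed in the starting state. Formally:

- **skip** has the path $(1,\emptyset,\mathrm{id})$, and $x:=p$ has the path $(1,\emptyset,[x:=p])$.
- Paths $(\eta_i,E_i,\varphi_i)$ of $c_i$, for $i=1,2$, give the path $(\eta_1\varphi_1(\eta_2),\ E_1\cup\varphi_1(E_2),\ \varphi_1\circ\varphi_2)$ of $c_1;c_2$.
- In a conditional on $p=0$, a path $(\eta,E,\varphi)$ of the first branch gives $(\eta,E\cup\{p\},\varphi)$, and one of the second branch gives $(p\eta,E,\varphi)$.

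**Definition 1.** Let $H\subseteq R$ be finite.

- $H$ is *inductive* if $\gamma(H)$ contains all final states of $c_0$ and every action maps $\gamma(H)$ into itself.
- $H$ is *certified* if the substitution of $c_0$ sends every member of $H$ to $0$, and $\eta\,\varphi(f)\in\langle H\cup E\rangle$ for every $f\in H$ and every path $(\eta,E,\varphi)$ of every action.

A certified set is inductive. Indeed, an execution from $\sigma$ follows a path with $\sigma(\eta)\ne0$ and $\sigma\in\gamma(E)$, and the final value of $f$ is $\sigma(\varphi(f))$.

**Definition 2.** A *staged GH proof* of $g$ is a sequence $G_1,\dots,G_s$ of finite sets of GH polynomials such that each $H_k=G_1\cup\dots\cup G_k$ is inductive and $g$ vanishes on $\gamma(H_s)$. It is *certified* if every $H_k$ is certified. Its *width* is $\max_k|G_k|$, and its *degree* is the largest degree of a polynomial in it.

For example, $\{x\},\{y\}$ is a certified proof of width $1$ for the invariant of Example 1. The members of a stage may have different g-degrees, and the number of stages is unrestricted.

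A stage can be replaced by a maximal linearly independent subset. Hence, if width $N$ is necessary, the templates of some stage must contain at least $N$ distinct power products in total.

**Theorem 3 (Upper bound).** *Let $c$ be a consistent iterated program with $n$ variables. Every output $g$ of $\mathrm{InvInf}(c,d)$ has a certified staged GH proof with one stage, degree at most $d$, and width at most $\binom{n+d}{d}$.*

*Proof.* For every path $(\eta,E,\varphi)$ of a loop-free command, the backward pass from $f$ produces a member congruent to $\eta\varphi(f)$ modulo $\langle E\rangle$. This follows by induction on the command. The constraints of $\mathrm{InvInf}$ therefore imply that $\{g\}$ is certified.

Let $H$ be the set of nonzero components of $g$. It has at most $\binom{n+d}{d}$ members. For a path of an action, the ideal $\langle H\cup E\rangle$ is generated by GH polynomials and contains $\eta\varphi(g)$. It therefore contains the components of this polynomial, which are the $\eta\varphi(g_\tau)$. Likewise, $c_0$ sends each $g_\tau$ to $0$. Thus $H$ is certified. ∎

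## 6 Lower bounds

### 6.1 Token programs

Fix integers $1\le d<m$. The variables of a *token program* are *registers* $x_1,\dots,x_m$, a counter $t$, and some pairs $(u_l,v_l)$. The program is determined by two further pieces of data:

- an assignment $\Gamma$ with $\Gamma(t)=0$ and $\Gamma(u_l)=\Gamma(v_l)$ for all $l$;
- for all $i,j$ with $|i-j|=1$, a power product $w_{ij}$ in the variables $u_l$ whose g-degree is $\Gamma(x_j)-\Gamma(x_i)$.

Sections 6.3 and 6.4 give two choices of these data. The program is the iterated program whose initialization is
$$x_d:=0;\ x_{d+1}:=0;\ \dots;\ x_m:=0;\ t:=0 .$$
Its actions are the assignments $u_l:=u_l+v_l$ and $v_l:=u_l+v_l$ for all $l$, together with the following commands $\mathit{move}_{ij}$ for $|i-j|=1$.

```
1:  t := d;
2:  for each k ∉ {i, j}:  if x_k ≠ 0 then (if t ≠ 0 then t := t − 1);
3:  if t ≠ 0 then (if x_j = 0 then (x_j := w_ij · x_i;  x_i := 0));
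4:  t := 0
```

Line 2 stands for $m-2$ statements in sequence. Think of a nonzero register as holding a token. The command moves the content of register $i$ to register $j$ if the latter is empty and fewer than $d$ of the other registers hold tokens. The program is consistent with $\Gamma$.

For a set $T$ of indices, let $e_a(T)$ be the elementary symmetric polynomial of degree $a$ in the $x_k$ with $k\in T$, where $e_0=1$ and $e_{-1}=0$. Put
$$x_T=\prod_{k\in T}x_k,\qquad g=e_d(\{1,\dots,m\}).$$

**Lemma 2.** *On every token program $c$, $\mathrm{InvInf}(c,d)$ can return $g$.*

*Proof.* The initialization sends $g$ to $0$, and the shears fix $g$. The constraint of the outer loop is trivial. It remains to choose the quotients in $\mathit{move}_{ij}$ so that the resulting list generates $\langle g\rangle$.

Write $w=w_{ij}$ and $I=\{1,\dots,m\}\setminus\{i,j\}$. Then
$$g=e_d(I)+(x_i+x_j)e_{d-1}(I)+x_ix_je_{d-2}(I).$$
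Line 4 fixes $g$, and the assignments in Line 3 turn it into $e_d(I)+wx_ie_{d-1}(I)$. At the test $x_j=0$, choose the quotient $-w\,(e_{d-1}(I)+x_ie_{d-2}(I))$. The result is
$$wg+(1-w)e_d(I).$$
This quotient is allowed. The template at this point contains the power product $(wx_i)^d$, so its degree is at least $d(\deg w+1)\ge\deg w+d$. With quotient $0$ at the test of $t$, the list before Line 3 is
$$g,\qquad tx_jg,\qquad twg+t(1-w)e_d(I).$$

We now pass backward through Line 2. Let $U\subseteq I$ be the set of indices not yet processed. We maintain that $g$ is in the list and that every member has the form $\mu g+h$ with $\mu\in R$, where either $h=0$ or
$$h=x_T\cdot t(t-1)\cdots(t-|T|)\cdot(1-w)\,e_d(T\cup U)\quad\text{for some }T\subseteq I\setminus U. \tag{1}$$
We also maintain that $\deg h$ is at most the degree of the corresponding template. All this holds for $U=I$.

The statement for an index $k\in U$ replaces a member $f=\mu g+h$ by
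$$f-x_kq,\qquad x_k(f-tq'),\qquad x_k\,t\cdot f[t:=t-1].$$
Choose $q=(h-h[x_k:=0])/x_k$ and $q'=h/t$. These are polynomials, and the bound on $\deg h$ allows them. The term $h$ becomes, respectively,
$$h[x_k:=0],\qquad 0,\qquad x_k\,t\cdot h[t:=t-1].$$
If $h$ has the form (1), then so do the first and third of these, for $U\setminus\{k\}$ and the sets $T$ and $T\cup\{k\}$. The degree bound persists: subtracting a term with fresh parameters cannot lower the degree of a template, and the third operation raises both degrees by $2$. The member $g$, with $h=0$, stays in the list.

Finally $U=\emptyset$, and Line 1 substitutes $d$ for $t$. If $|T|\ge d$, then $d(d-1)\cdots(d-|T|)=0$. If $|T|<d$, then $e_d(T)=0$. Hence every $h$ becomes zero, and the list consists of $g$ and multiples of $g$. ∎

### 6.2 The critical stage

For $T\subseteq\{1,\dots,m\}$, let $\rho_T$ be the substitution that sets $t$ and all $x_k$ with $k\notin T$ to $0$. Let $Z_T$ be the set of states in which these variables are $0$. Since $K$ is infinite, $f$ vanishes on $Z_T$ if and only if $\rho_T(f)=0$.

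**Lemma 3.** *Every staged GH proof of $g$ for a token program has a stage $G$ such that, for every $S\subseteq\{1,\dots,m\}$ of size $d$:*

1. *$\rho_S(G)$ contains a nonzero polynomial;*
2. *in every power product occurring in $\rho_S(G)$, the registers that occur are exactly the $x_i$ with $i\in S$;*
3. *if the proof is certified, then $\langle\rho_S(G)\rangle$ is stable.*

*Proof.* We first show that an inductive set $H$ that vanishes on $Z_T$, with $|T|\le d$, vanishes on $Z_{T'}$ whenever $|T'|=|T|$. Any two sets of equal size are connected by steps that replace an element $i$ by an absent neighbor $j=i\pm1$. So we may assume $T'=(T\setminus\{i\})\cup\{j\}$.

Let $\sigma'\in Z_{T'}$ satisfy $\sigma'(w_{ij})\ne0$. Obtain $\sigma\in Z_T$ from $\sigma'$ by setting $x_i$ to $\sigma'(x_j)/\sigma'(w_{ij})$ and $x_j$ to $0$. Started in $\sigma$, the command $\mathit{move}_{ij}$ decrements $t$ at most $d-1$ times, so it ends in $\sigma'$. Thus $\sigma'\in\gamma(H)$. It follows that $w_{ij}f$ vanishes on all of $Z_{T'}$ for each $f\in H$, and hence $\rho_{T'}(f)=0$.

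The final states of the initialization form $Z_{\{1,\dots,d-1\}}$. So every polynomial $f$ in the proof satisfies $\rho_T(f)=0$ for all $T$ of size $d-1$. Taking $T=S\setminus\{i\}$ shows that $x_i$ divides $\rho_S(f)$ for each $i\in S$. This gives (2) for every stage.

Since $\rho_S(g)=x_S\ne0$, the final set $H_s$ does not vanish on $Z_S$. Let $k$ be the least index such that $H_k$ fails to vanish on some $Z_S$ with $|S|=d$. By the first part of the proof, it fails to vanish on each of them. The earlier stages vanish on all of them, so $G=G_k$ satisfies (1).

If the proof is certified, then $\varphi(f)\in\langle H_k\rangle$ for every shear $\varphi$ and every $f\in G$. The substitution $\rho_S$ commutes with $\varphi$ and sends the earlier stages to $0$. Hence $\varphi(\rho_S(f))\in\langle\rho_S(G)\rangle$, which gives (3). ∎

The next lemma measures the cost of using conversion factors.

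**Lemma 4.** *Let $F$ be a finite set of GH polynomials, not all zero, such that $\langle F\rangle$ is stable. Let $w$ be a power product of least degree occurring in $F$. Then at least $\prod_l(\alpha_l(w)+1)$ nonzero members of $F$ have the g-degree of $w$.*

*Proof.* Let $\pi:R\to V_w$ delete all power products outside $V_w$. It commutes with the shears, because $R$ is a direct sum of stable spaces of the form $V_{w'}$. So $\pi(\langle F\rangle)$ is stable. It is nonzero, and hence equals $V_w$ by Lemma 1.

All power products in $V_w$ have the degree and the g-degree of $w$. By minimality of that degree, $\pi(qf)=q(0)\,\pi(f)$ for all $q\in R$ and $f\in F$. Therefore the polynomials $\pi(f)$ with $f\in F$ span $V_w$. Only nonzero members with the g-degree of $w$ contribute to this span. ∎

### 6.3 Programs with quadratic assignments

**Theorem 4.** *For every $d\ge1$ there is a constant $C_d$ with the following property. For every $m>d$ there is a consistent iterated program $c$ with $n=5m-3$ variables, $m$ base dimensions, linear guards and assignments of degree at most $2$, such that:*

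1. *$\mathrm{InvInf}(c,d)$ can return $g$;*
2. *every certified staged GH proof of $g$, of any degree, has width at least $\binom md/C_d$.*

*Proof.* Let $\varepsilon_1,\dots,\varepsilon_m$ be the standard basis of $\mathbb Z^m$. Take the token program with pairs indexed by $\pm1,\dots,\pm(m-1)$ and
$$\Gamma(x_i)=\varepsilon_i+\dots+\varepsilon_m,\qquad \Gamma(u_{\pm i})=\pm\varepsilon_i,\qquad w_{i+1,i}=u_i,\qquad w_{i,i+1}=u_{-i}.$$
Part (1) is Lemma 2.

For (2), let $G$ be the stage given by Lemma 3, and let $\nu(\tau)$ count its nonzero members of g-degree $\tau$. For each $d$-set $S$, choose a power product $w_S$ of least degree in $\rho_S(G)$. Let $\tau_S$ be its g-degree, and let $\beta_S$ be the g-degree of its register part. By Lemma 3(2), the sequence $\beta_S(1),\dots,\beta_S(m)$ is nondecreasing, and for $i\geq2$ we have $\beta_S(i-1)<\beta_S(i)$ exactly when $i\in S$.

If $\tau_S$ and $\beta_S$ differ in coordinate $i$, then $w_S$ involves the pair indexed by $i$ or by $-i$. Applying Lemma 4 to $\rho_S(G)$ shows that they differ in at most $\log_2\nu(\tau_S)$ coordinates.

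Fix a $d$-set $S_0$, and put $\tau=\tau_{S_0}$ and $h=\lfloor\log_2\nu(\tau)\rfloor$. If $\tau_S=\tau$, then $\beta_S$ and $\beta_{S_0}$ differ in at most $2h$ coordinates. We claim that each $i\in S$ then lies within distance $2h$ of $S_0\cup\{1,m\}$.

Suppose not. Then the positions $i-2h-1,\dots,i+2h$ lie between $1$ and $m$, and $\beta_{S_0}$ has a constant value $\kappa$ on them. Since $\beta_S(i-1)<\beta_S(i)$, either $\beta_S(i-1)<\kappa$ or $\beta_S(i)>\kappa$. By monotonicity, $\beta_S$ differs from $\kappa$ on the first $2h+1$ of these positions or on the last $2h+1$. This contradiction proves the claim.

The number of sets $S$ with $\tau_S=\tau$ is therefore at most
$$\big((d+2)(4h+1)\big)^d\le C_d\,2^h\le C_d\,\nu(\tau),\qquad\text{where } C_d=\max_{a\in\mathbb N}\ 2^{-a}\big((d+2)(4a+1)\big)^d .$$
Summing over $\tau$ gives $\binom md\le C_d|G|$. ∎

### 6.4 The optimal constant

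Spacing the g-degrees of the registers widely removes the constant $C_d$ and needs far fewer pairs. It also gives a bound for proofs that are not certified.

**Theorem 5.** *Let $1\le d<m$, and let $\Delta\ge\binom md$ be an integer. There is a consistent iterated program $c$ with $n=m+4d+3$ variables, $2d$ base dimensions, $O(m^2)$ statements and exponents at most $4\Delta m^{2d-1}$, such that:*

1. *$\mathrm{InvInf}(c,d)$ can return $g$;*
2. *every staged GH proof of $g$ that is certified, or has degree less than $\Delta$, has width at least $\binom md$.*

*Proof.* Work in $\mathbb Z^{2d}$ with standard basis $\varepsilon_1,\dots,\varepsilon_{2d}$, and put $\xi_i=(1,i,i^2,\dots,i^{2d-1})$. Take pairs indexed by $0,\dots,2d$ and
$$\Gamma(x_i)=2\Delta\,\xi_i,\qquad \Gamma(u_0)=-(\varepsilon_1+\dots+\varepsilon_{2d}),\qquad \Gamma(u_l)=\varepsilon_l\quad(l\ge1).$$
For $\delta=\Gamma(x_j)-\Gamma(x_i)$ and $b=\max_l|\delta_l|$, put $w_{ij}=u_0^{\,b}\prod_{l\ge1}u_l^{\,b+\delta_l}$. This defines a token program of the stated size. Part (1) is Lemma 2.

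For (2), let $G$ be the stage given by Lemma 3, and suppose $|G|<\binom md$. Call a power product $w$ *short* if $\alpha_l(w)<\Delta$ for all $l$. For each $d$-set $S$, a short power product occurs in $\rho_S(G)$. If the proof has degree less than $\Delta$, this follows from Lemma 3(1). If it is certified, Lemma 4 gives a power product $w$ with $\prod_l(\alpha_l(w)+1)\le|G|<\Delta$.

By the pigeonhole principle, there are $f\in G$ and $d$-sets $S\ne S'$ such that both $\rho_S(f)$ and $\rho_{S'}(f)$ contain a short power product. Both power products have the g-degree of $f$. By Lemma 3(2),
$$2\Delta\sum_{i\in S}a_i\xi_i+\theta=2\Delta\sum_{i\in S'}a'_i\xi_i+\theta',$$
where the $a_i$ and $a'_i$ are positive integers and $\theta,\theta'$ are the contributions of the pairs.

The coordinates of $\theta$ and $\theta'$ have the form $\alpha_l-\alpha_0$, so they are less than $\Delta$ in absolute value. Since $\theta-\theta'$ is divisible by $2\Delta$, it is zero. Hence $\sum_{S}a_i\xi_i=\sum_{S'}a'_i\xi_i$. At most $2d$ distinct vectors $\xi_i$ occur here, and they are linearly independent by the Vandermonde determinant. This forces $S=S'$, a contradiction. ∎

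For an output of $\mathrm{InvInf}(c,d)$, consider the least width of a certified staged GH proof. Let $W(n,d)$ be the maximum of this quantity over all outputs, all iterated programs $c$ with $n$ variables, and all $\Gamma$ with $\Gamma\vdash c$.

**Corollary 1.** *For $d\geq1$ and $n\ge5d+4$,*
$$\binom{n-4d-3}{d}\le W(n,d)\le\binom{n+d}{d}.$$
*In particular, $W(n,d)=(1-o(1))\binom{n+d}{d}$ when $d=o(\sqrt n)$.*

*Proof.* The inequalities are Theorems 5 and 3. The ratio of the two bounds is
$$\prod_{k=0}^{d-1}\Big(1-\frac{5d+3}{n+d-k}\Big)\ge1-\frac{d(5d+3)}{n+1}.\qquad∎$$

**Example 2.** Take $d=\lfloor m/2\rfloor$ and $\Delta=\binom md$. With exponents written in binary, the program has size polynomial in $m$. A single equation is inductive, while every certified staged GH proof of it has width at least $2^m/(m+1)$.

**Remark 1.** If $\Gamma$ is the image of $\Gamma'$ under a group homomorphism, every polynomial that is GH under $\Gamma'$ is GH under $\Gamma$. The width bounds of Theorems 4 and 5 therefore also hold for the most general consistent assignment, which dimension type inference [8, 9] computes.

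*Limitation.* Theorem 5(2) assumes that the proof is certified or has bounded degree. Over the reals, some such assumption is necessary, as the following theorem shows. It is proved in Appendix A.

**Theorem 6.** *Let $K=\mathbb R$ and let $c$ be a consistent iterated program. Every output of $\mathrm{InvInf}(c,d)$ has a staged GH proof of width $1$, which need not be certified and may have high degree.*

## 7 Related work

The closest work is that of Kojima, Kinoshita and Suenaga [9]. It introduces GH templates, building on Kennedy's dimension types [8], and poses the question answered in Theorem 1. We know of no earlier answer and of no earlier lower bound on the width of GH proofs. Our results do not conflict with their completeness theorem for the abstract semantics. That semantics may accumulate arbitrarily many polynomials at a loop, whereas the algorithms require the given list to be inductive as it stands.

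Templates with polynomial multipliers go back to Sankaranarayanan, Sipma and Manna [12]. Theorem 2 is a discrete counterpart of the known fact that the components of a Darboux polynomial of a homogeneous derivation are Darboux polynomials [10]. Conditionals break this argument because, modulo a guard, the multiplier can have an unexpected g-degree, as $w_{ij}$ does in Lemma 2. Cachera et al. [3] also give heuristics that avoid solving the ideal constraints exactly. We make no claim that those heuristics find our invariants.

Proving invariants relative to earlier ones is a standard technique; see Bradley and Manna [2]. Known lower bounds for invariant generation measure other resources. Feldman et al. [4] bound the number of inductiveness queries for propositional systems. Hrushovski et al. [7] and Müllner et al. [11] give undecidability and hardness results for strongest polynomial invariants. Bayarmagnai, Mohammadi and Prébet [1] compute invariants using radical membership. Proofs checked in that way need not be certified in our sense, so only the bounded-degree case of Theorem 5 covers them.

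Three ingredients of our construction are classical. The idea of replacing many monomial equations by a few sums of monomials appears in the work of Schmitt and Vogel [13]. The vectors $\xi_i$ lie on the moment curve, which underlies neighborly polytopes [6]. Lemma 1 is the irreducibility of the symmetric powers of the standard representation of $\mathrm{SL}_2$, applied to each pair.

## 8 Conclusion

The algorithm $\mathrm{InvInf}^{\mathtt H}$ is incomplete relative to $\mathrm{InvInf}$. Once the degree bound on its quotients is relaxed, it loses invariants only through conditionals inside or after loops. For iterated programs in characteristic zero and $d=o(\sqrt n)$, a repair that ignores loop guards and uses ideal membership must in the worst case handle $(1-o(1))\binom{n+d}{d}$ GH equations at once.

Our programs use at least $2d$ base dimensions. The optimal width when the number of base dimensions is fixed independently of $d$ remains to be determined. It would also be useful to find a static condition that permits conditionals in loops and guarantees certified proofs of small width.

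## A Proof of Theorem 6

By Theorem 3, there is a finite inductive set $H$ of nonzero GH polynomials such that the given output vanishes on $\gamma(H)$.

For a set $T$ of variables, let $\omega(T)$ be the cone of nonnegative rational combinations of their g-degrees, and let $x_T$ now denote their product. For a state $\sigma$, let $\operatorname{supp}\sigma$ be its set of nonzero variables, and put $\omega(\sigma)=\omega(\operatorname{supp}\sigma)$.

If $p$ is GH and $\sigma(p)\ne0$, then some power product of $p$ is nonzero at $\sigma$, so $\mathrm{gdeg}\,p\in\omega(\sigma)$. Consequently, if an action takes $\sigma$ to $\sigma'$, then $\omega(\sigma')\subseteq\omega(\sigma)$.

List the distinct cones as $\omega_1,\dots,\omega_s$ so that $\omega_i\supsetneq\omega_j$ implies $i<j$. Put
$$X_k=\gamma(H)\cup\{\sigma:\omega(\sigma)=\omega_j\text{ for some }j>k\}.$$
Then $X_0$ is the set of all states and $X_s=\gamma(H)$. Each $X_k$ contains the final states of $c_0$ and is preserved by every action. It suffices to find, for each $k\geq1$, a GH polynomial $f_k$ that vanishes on $X_k$ and nowhere on $X_{k-1}\setminus X_k$. For then $\gamma(\{f_1,\dots,f_k\})=X_k$ by induction.

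Let $P$ be the set of pairs $(T,h)$ with $\omega(T)=\omega_k$, $h\in H$ and $\mathrm{gdeg}\,h\in\omega_k$. Let $\tau$ be the sum of $\Gamma(x)$ over all variables $x$ with $\Gamma(x)\in\omega_k$. Each $\theta\in\omega_k$ is a nonnegative combination of these vectors, so $b\tau-\theta\in\omega_k$ for all large integers $b$. Choose $b$ such that
$$b\tau-\mathrm{gdeg}(x_Th)\in\omega_k=\omega(T)\qquad\text{for all }(T,h)\in P .$$
Clearing denominators gives an integer $a\ge1$ and power products $w_{T,h}$ in the variables of $T$ such that every $w_{T,h}(x_Th)^a$ has g-degree $ab\tau$. Define the GH polynomial
$$f_k=\sum_{(T,h)\in P}\big(w_{T,h}\,(x_Th)^a\big)^2 .$$
Over $\mathbb R$, we have $\sigma(f_k)\ne0$ exactly when some $(T,h)\in P$ satisfies $T\subseteq\operatorname{supp}\sigma$ and $\sigma(h)\ne0$.

If such a pair exists, then $\sigma\notin\gamma(H)$ and $\omega(\sigma)\supseteq\omega_k$, so $\sigma\notin X_k$. Conversely, let $\sigma\in X_{k-1}\setminus X_k$. Then $\omega(\sigma)=\omega_k$ and $\sigma(h)\ne0$ for some $h\in H$, so $(\operatorname{supp}\sigma,h)$ is such a pair. Thus $\{f_1\},\dots,\{f_s\}$ is a staged GH proof of width $1$. ∎
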